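# Sharp Bounds on the Error of the Inequality Constrained Affine Kalman-Bucy Smoother Relative to the Minimum Variance Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inequality constrained Kalman-Bucy smoother returns the mode of a truncated Gaussian posterior, whereas mean square error is minimized by the mean. We determine how much can be gained by replacing the smoother with any other estimator. The model is affine, the constraints at each time are convex, and the prior is the Gaussian law of the state sequence conditioned on all the constraints. For a scalar state, the mean square error of the smoother at each time is at most 16 times the minimum, and at most 9 times the minimum at the final time. This holds for all data and any number of time points $N$, and no smaller constants work for all $N$. For a state of dimension $n\ge 2$, the worst case factor is exactly $[(n-1)N+2]^2$. If the Hessian has condition number at most $\kappa$, the worst case for $n\ge2$ has order $n^2\min(N^2,\kappa)$. We also obtain sharp credible ellipsoids from the covariance of the unconstrained smoother. Finally, for a scalar random walk with independent, identically distributed, log-concave increments, the worst case factor conditional on the data has order $N^2$ unless the increments are Gaussian.

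*Key words:* Kalman smoother; inequality constraints; minimum variance estimation; truncated Gaussian; generalized unimodality.

## 1 Introduction

Consider the state space model

$$x_k=g_k(x_{k-1})+w_k,\qquad z_k=h_k(x_k)+v_k\qquad(k=1,\dots,N)\tag{1}$$

with states $x_k\in\mathbf R^n$, measurements $z_k$, and affine functions $g_k$ and $h_k$. The function $g_1$ is constant, and $h_k=0$ represents a missing measurement. The noises are independent, with

$$w_k\sim\mathbf N(0,Q_k),\qquad v_k\sim\mathbf N(0,R_k)\tag{2}$$

for positive definite $Q_k$ and $R_k$. The states are also known to satisfy

$$x_k\in K_k\qquad(k=1,\dots,N)\tag{3}$$

where each $K_k$ is closed and convex and has nonempty interior.

Bell, Burke and Pillonetto [4] estimate the state sequence by maximizing the joint likelihood subject to inequality constraints. Each iteration of their interior point method costs $O(n^3N)$ operations. The method was simplified in [3], and its extensions to non-Gaussian noise are surveyed in [2]. Without constraints, the maximum likelihood estimate has minimum variance, so no estimator improves on it in mean square. With constraints this guarantee is lost, and we ask how much of it survives.

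Several earlier results bear on the question. For a single unimodal random variable, the mean square distance from the mode is at most 4 times the variance [9]. The generalized unimodality of Olshen and Savage [12] extends this to vectors; see also [6]. For model (1)-(3) it gives the factor $(nN+1)^2$, which is the best general bound we know of from earlier work. Zhou, Ray, Pati and Bhattacharya [16] show that marginals of a truncated Gaussian can move away from the joint mode as the dimension grows. Their theorem concerns banded covariance matrices of growing bandwidth. The mode and the mean of a Gaussian field with non-Gaussian measurements are compared in [1], where they are shown to lie in a common subspace and perform almost identically in a simulation. An asymptotic comparison of their mean square errors, for deterministic dynamics, is given in [13].

We show that the worst case ratio of the smoother's mean square error to the minimum, at a single time, is as follows.

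| State dimension | Time index | Worst case ratio |
|---|---|---|
| $n=1$ | $k=1$ or $k=N$ | $9$ (supremum over $N$) |
| $n=1$ | $1<k<N$ | $16$ (supremum over $N$) |
| $n\ge2$ | any $k$ | $[(n-1)N+2]^2$ (for each $N$) |

Thus a scalar smoother can be improved by at most a factor of 4 in root mean square error, however long the record or fine the time grid. With two state variables, the possible factor is $N+2$. The upper bounds all come from one fact about convolution with a Gaussian (Lemma 3).

Section 2 states the problem, Section 3 proves the convolution lemma, and Section 4 derives the error bounds and credible regions. Two tools for lower bounds are given in Section 5. The dependence on the condition number is found in Section 6, and non-Gaussian process noise is treated in Section 7. Sections 8 and 9 contain the extremal examples. Section 9 also shows that quadratic growth occurs for the smoothing spline dynamics of [4], with suitable bounds and weak measurements.

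## 2 The Estimation Problem

Write $x$ and $z$ for the stacked states and measurements, and set $K=K_1\times\cdots\times K_N$. The prior for $x$ is the Gaussian law given by (1)-(2), conditioned on $x\in K$. The posterior density is then proportional to $\exp[-S(x)]\,1_K(x)$, where

$$S(x)=\frac12\sum_{k=1}^N\Big(\big|Q_k^{-1/2}[x_k-g_k(x_{k-1})]\big|^2+\big|R_k^{-1/2}[z_k-h_k(x_k)]\big|^2\Big)$$

and $|\cdot|$ is the Euclidean norm. The constrained smoother $\hat x$ is the unique minimizer of $S$ on $K$. The Hessian $C$ of $S$ is positive definite and block tridiagonal. We use $P_k$ for the $k$-th diagonal block of $C^{-1}$, which is the error covariance reported by the unconstrained smoother.

**Remark 1** *A truncated Gaussian interpretation of the constraints is suggested in [4, Remark 1]. Truncating the whole sequence at once, as we do, makes $\hat x$ exactly the posterior mode. Truncating and renormalizing each transition separately gives a different model, which we do not consider.*

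Fix a time $k$ and a nonzero $c\in\mathbf R^n$. The smallest conditional mean square error of any estimator of $c^{\mathrm T}x_k$ is its posterior variance. The largest possible improvement on the smoother is therefore

$$\mathcal R=\frac{\mathbf E\big[(c^{\mathrm T}x_k-c^{\mathrm T}\hat x_k)^2\,\big|\,z\big]}{\mathbf{Var}(c^{\mathrm T}x_k\,|\,z)} .$$

Let $\bar{\mathcal R}$ be the ratio obtained by averaging the numerator and the denominator over $z$. A bound on $\mathcal R$ for all $z$ also bounds $\bar{\mathcal R}$. If it holds for all $k$ and $c$, it bounds the ratio for the total error $|x-\hat x|^2$ as well.

Fix $z$ and let $e=x-\hat x$. Let $\xi_k$ be the gradient of $S$ with respect to $x_k$ at $\hat x$. Then

$$S(x)=S(\hat x)+\sum_k\xi_k^{\mathrm T}e_k+\tfrac12e^{\mathrm T}Ce .$$

Since $K$ is a product of convex sets, optimality of $\hat x$ gives $\xi_k^{\mathrm T}y\ge0$ whenever $\hat x_k+y\in K_k$. Setting $\phi_k(y)=\exp(-\xi_k^{\mathrm T}y)1_{K_k}(\hat x_k+y)$ proves the next lemma.

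**Lemma 2** *The posterior density of $e$ is proportional to*

$$\exp(-\tfrac12e^{\mathrm T}Ce)\prod_{k=1}^N\phi_k(e_k)\tag{4}$$

*where $0\le\phi_k\le1$ and $\phi_k(\lambda y)\ge\phi_k(y)$ for all $y\in\mathbf R^n$ and $0<\lambda\le1$.*

We will often use the following elementary fact, which we call *monotone reweighting*. Multiplying a density on $\mathbf R$ by a nonnegative nonincreasing function, and renormalizing, cannot increase the mean of a nondecreasing function. We also use Prékopa's theorem [14], which says that marginals of log-concave functions are log-concave. The standard normal density and distribution function are denoted by $\gamma$ and $\Phi$.

## 3 The Gaussian Convolution Step

For $a\ge0$, let $\mathcal H_a$ be the class of Borel functions $\psi:\mathbf R^n\to[0,\infty)$ such that

$$\psi(\lambda y)\ge\lambda^a\psi(y)\qquad(y\in\mathbf R^n,\ 0<\lambda\le1).$$

These classes increase with $a$. Each is preserved by linear substitutions and by nonnegative mixtures. The product of a function in $\mathcal H_a$ and a function in $\mathcal H_{a'}$ lies in $\mathcal H_{a+a'}$. Lemma 2 says that $\phi_k\in\mathcal H_0$.

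A change of variables shows that convolution with a centered Gaussian maps $\mathcal H_a$ into $\mathcal H_{a+n}$. This is an instance of the convolution rule in [12]. The next lemma saves one unit. In particular, when $n=1$ the class $\mathcal H_1$ is invariant.

**Lemma 3** *Suppose that $\psi\in\mathcal H_a$ is bounded and that $w$ is a centered Gaussian vector in $\mathbf R^n$ with positive definite covariance. Then $y\mapsto\mathbf E\,\psi(y+w)$ belongs to $\mathcal H_q$, where $q=\max(1,a+n-1)$.*

**Proof:** A linear substitution reduces the covariance to the identity. Increasing $a$ if necessary, we may assume that $q=a+n-1\ge1$. In polar coordinates, $\mathbf E\,\psi(y+w)$ is a constant multiple of

$$\int_{|\theta|=1}\exp\Big(-\tfrac12\big[|y|^2-(\theta^{\mathrm T}y)^2\big]\Big)\int_0^\infty\big[r^{-a}\psi(r\theta)\big]\,r^q\,\gamma(r-\theta^{\mathrm T}y)\,dr\,d\theta .$$

For $n=1$ the outer integral is a sum over $\theta=\pm1$.

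Fix $\theta$. The exponential factor lies in $\mathcal H_0$. The function $r^{-a}\psi(r\theta)$ is nonincreasing in $r>0$, so its nonempty superlevel sets are intervals with left endpoint zero. Hence the inner integral is a nonnegative mixture of the functions

$$J_b(t)=\int_0^b r^q\gamma(r-t)\,dr\qquad(0\le b\le\infty)$$

evaluated at $t=\theta^{\mathrm T}y$. It suffices to prove that $J_b(\lambda t)\ge\lambda^qJ_b(t)$ for $0<\lambda\le1$. Define

$$D_b(t)=qJ_b(t)-tJ_b'(t)=\int_0^b r^q\,[q+t^2-tr]\,\gamma(r-t)\,dr .$$

The derivative of $\lambda^{-q}J_b(\lambda t)$ with respect to $\lambda$ is $-\lambda^{-q-1}D_b(\lambda t)$. We therefore need only show that $D_b\ge0$.

If $t\le0$, the integrand is nonnegative. If $t>0$, it changes sign once, from positive to negative. In that case $b\mapsto D_b(t)$ first increases from zero and then decreases, so it is enough to check $b=\infty$.

Let $\zeta$ be standard normal and set $f(r)=r^{q-1}1_{\{r>0\}}$. Since $J_\infty(t)=\mathbf E\max(t+\zeta,0)^q$,

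$$D_\infty(t)=q\,\mathbf E[(t+\zeta)f(t+\zeta)]-tq\,\mathbf E f(t+\zeta)=q\,\mathbf E[\zeta f(t+\zeta)] .$$

The function $f$ is nondecreasing because $q\ge1$. By symmetry of $\zeta$, the last expectation is nonnegative. □

## 4 The Error Bounds

Following [12], a random vector $Y$ is called *$\alpha$-unimodal* (about zero) if

$$\mathbf E\,F(Y/\lambda)\ge\lambda^\alpha\,\mathbf E\,F(Y)\tag{5}$$

for all nonnegative Borel functions $F$ and all $0<\lambda\le1$. A change of variables shows that this holds when $Y\in\mathbf R^n$ has a density in $\mathcal H_{\alpha-n}$. The following moment inequality is classical [6,9,12], and we include its short proof.

**Lemma 4** *If $Y$ is $\alpha$-unimodal with finite second moments, then*

$$\mathbf E(c^{\mathrm T}Y)^2\le(\alpha+1)^2\,\mathbf{Var}(c^{\mathrm T}Y).$$

**Proof:** Let $M_i=\mathbf E(c^{\mathrm T}Y)^i$ and take $F(y)=(c^{\mathrm T}y-t)^2$. Equality holds in (5) at $\lambda=1$, and comparing derivatives there gives

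$$(\alpha+2)M_2-2(\alpha+1)tM_1+\alpha t^2\ge0 .$$

This holds for every real $t$, so $(\alpha+1)^2M_1^2\le\alpha(\alpha+2)M_2$. Hence $M_2-M_1^2\ge M_2/(\alpha+1)^2$. □

Equality holds for the density $\alpha t^{\alpha-1}$ on $[0,1]$, which has $M_1=\alpha/(\alpha+1)$ and $M_2=\alpha/(\alpha+2)$.

The density (4) lies in $\mathcal H_0$ on $\mathbf R^{nN}$, and so Lemma 4 yields the bound $(nN+1)^2$ mentioned in the introduction. Lemma 3 allows us to replace $nN$ by

$$\alpha_k=\begin{cases}1+1_{\{k>1\}}+1_{\{k<N\}}&\text{if }n=1,\\ (n-1)N+1&\text{if }n\ge2.\end{cases}$$

**Theorem 5** *For the model of Section 2, and for all $z$, $k$, $c\ne0$ and $t\ge0$,*

$$\mathcal R\le(\alpha_k+1)^2,\tag{6}$$

$$\mathbf P\big[(x_k-\hat x_k)^{\mathrm T}P_k^{-1}(x_k-\hat x_k)>t\,\big|\,z\big]\le\mathbf P\big[\chi^2_{\alpha_k}>t\big].\tag{7}$$

*For $n\ge2$, both bounds are best possible for every $N$ and $k$. For $n=1$, they are best possible in each of the three cases $\alpha_k=1,2,3$, when $N$ and $k$ range over that case. The constant in (6) is best possible in the same sense for $\bar{\mathcal R}$.*

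**Proof:** First give $e$ the law $\mathbf N(0,C^{-1})$. Since $C$ is block tridiagonal, this is a Markov chain in both time directions. It can be generated by drawing $e_k\sim\mathbf N(0,P_k)$ and then setting

$$e_j=\Gamma_je_{j-1}+\zeta_j\quad(j>k),\qquad e_j=\Gamma_je_{j+1}+\zeta_j\quad(j<k).$$

Here the $\Gamma_j$ are matrices, and the $\zeta_j$ are centered nondegenerate Gaussian vectors, independent of each other and of $e_k$.

It follows that, under the posterior (4), the density of $e_k$ is proportional to

$$\exp(-\tfrac12y^{\mathrm T}P_k^{-1}y)\,\psi(y),\qquad\psi=\phi_k\,\psi_k^-\,\psi_k^+ .\tag{8}$$

The factor $\psi_k^+$ is defined by $\psi_N^+=1$ and

$$\psi_{j-1}^+(y)=\mathbf E\,(\phi_j\psi_j^+)(\Gamma_jy+\zeta_j)\qquad(j=N,\dots,k+1).$$

The factor $\psi_k^-$ is defined in the same way, starting from $\psi_1^-=1$. All these functions take values in $[0,1]$.

Put $a_0=0$ and $a_{i+1}=\max(1,a_i+n-1)$, so that $a_i=\max[1,(n-1)i]$ for $i\ge1$. Lemmas 2 and 3 give, by induction, $\psi_k^+\in\mathcal H_{a_{N-k}}$ and $\psi_k^-\in\mathcal H_{a_{k-1}}$. Since $a_{k-1}+a_{N-k}=\alpha_k-n$, both $\psi$ and the density (8) lie in $\mathcal H_{\alpha_k-n}$. Thus $e_k$ is $\alpha_k$-unimodal, and Lemma 4 gives (6).

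By (8), the density of $|P_k^{-1/2}e_k|$ at $r>0$ is proportional to

$$r^{\alpha_k-1}\exp(-r^2/2)\int_{|\theta|=1}r^{\,n-\alpha_k}\,\psi(rP_k^{1/2}\theta)\,d\theta .$$

The integral is nonincreasing in $r$. The factor in front of it is proportional to the density of a $\chi$ variable with $\alpha_k$ degrees of freedom. Monotone reweighting gives (7).

Sharpness is proved in Sections 8 and 9. □

For a scalar state, (7) shows that the interval

$$\hat x_k\pm2.80\sqrt{P_k}$$

has posterior probability at least $0.95$, whatever the bounds, the data and $N$. Only the constrained estimate and the unconstrained variance are needed to compute it.

**Remark 6** *Bound (6) does not require Gaussian measurement noise. Suppose that the posterior is proportional to $\exp[-S_0(x)-\sum_kV_k(x_k)]$. Here $S_0$ is the quadratic from the dynamics, and each $V_k$ is a closed convex function whose domain has nonempty interior. Let $\hat x$ be the mode, and let $\xi_k$ be the gradient of $S_0$ with respect to $x_k$ at $\hat x$. Then*

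$$\phi_k(y)=\exp[V_k(\hat x_k)-V_k(\hat x_k+y)-\xi_k^{\mathrm T}y]$$

*is log-concave and has its maximum at zero. Lemma 2 therefore holds with $C$ equal to the Hessian of $S_0$, and the rest of the proof is unchanged. This covers the $\ell_1$, Huber and Vapnik measurement losses in [2], with or without constraints.*

## 5 Constructing Lower Bounds

We call (1)-(3) a *null model* if every $g_k$ is linear (so $g_1=0$), every $K_k$ contains zero, and all measurements are missing. In a null model $\hat x=0$ and the posterior equals the prior. The next lemma transfers a lower bound for a null model to a model in which every state is measured, with errors averaged over the data.

**Lemma 7** *Suppose that a null model has ratio $\mathcal R_0$. Add the measurements $h_k(x_k)=x_k$ with $R_k=\sigma^2I$. Then $\liminf_{\sigma\to\infty}\bar{\mathcal R}\ge\mathcal R_0$. The same holds for the ratio of total errors.*

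**Proof:** Let $\mu>0$ be the least eigenvalue of the Hessian of the null model. The inequality $S(\hat x)\le S(0)$ gives $\mu|\hat x|^2/2\le z^{\mathrm T}\hat x/\sigma^2$. Hence

$$\mathbf E|\hat x|^2\le4\,\mathbf E|z|^2/(\mu^2\sigma^4)\to0 .$$

The numerator of $\bar{\mathcal R}$ therefore converges to that of $\mathcal R_0$. Its denominator is at most the prior variance, which is the denominator of $\mathcal R_0$. Both statements can be summed over times and components. □

The second lemma describes the effect of one additional bound. Such a bound can make the variance small while leaving the mean far from zero.

**Lemma 8** *Let the scalar $Y$ have a log-concave density $p$ that is positive and differentiable near $b>0$. Suppose that $(\log p)'(b)\ge\beta\ge1/b$. Then*

$$\frac{\mathbf E(Y^2\,|\,Y\le b)}{\mathbf{Var}(Y\,|\,Y\le b)}\ge\frac{(\beta b-1)^2}2 .$$

**Proof:** By log-concavity, $p(t)\exp(-\beta t)$ is nondecreasing for $t\le b$. Given $Y\le b$, the density of $b-Y$ is thus an exponential density of rate $\beta$ multiplied by a nonincreasing function. Its first two moments are at most $1/\beta$ and $2/\beta^2$. So the conditional mean of $Y$ is at least $b-1/\beta\ge0$, and its conditional variance is at most $2/\beta^2$. □

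## 6 The Well Conditioned Case

For vector states, a bound that does not depend on $N$ is available when $C$ is well conditioned. The proof contracts each $e_j$ toward zero at a rate that decays geometrically with $|j-k|$. Geometrically weighted monotonicity is used in [15] to study the stability of maximum a posteriori paths. The sign change in the proof is a standard device for matrices of this form; see [8].

**Theorem 9** *For the model of Section 2, suppose that the spectral condition number of $C$ is at most $\kappa$. Then*

$$\mathcal R\le\Big(1+n\,\frac{\kappa+1}{2\sqrt\kappa}\Big)^2 .\tag{9}$$

*Furthermore, there is an absolute constant $c_0>0$ such that, for all $n\ge2$, $N\ge1$ and $\kappa\ge1$,*

$$c_0\,n^2\min(N^2,\kappa)\le\sup\mathcal R\le4n^2\min(N^2,\kappa).\tag{10}$$

*The supremum is over all such models and all $z$, $k$ and $c$.*

**Proof:** We may assume $\kappa>1$, since (9) for $\kappa=1$ follows by a limit. Write $C=D+A$, where $D$ is the block diagonal part. Changing the sign of every other state shows that $D-A$ has the same eigenvalues as $C$. Hence $D-A\preceq\kappa(D+A)$, that is,

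$$D+\frac{\kappa+1}{\kappa-1}A\succeq0 .$$

Set $\vartheta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\omega_j=\vartheta^{2|j-k|}$. Let $W$ be block diagonal with blocks $\omega_jI$. Since $(\vartheta+\vartheta^{-1})/2=(\kappa+1)/(\kappa-1)$,

$$WC+CW=2W^{1/2}\Big(D+\frac{\kappa+1}{\kappa-1}A\Big)W^{1/2}\succeq0 .$$

Let $L_\lambda$ be block diagonal with blocks $\lambda^{\omega_j}I$. Then

$$\lambda\frac{d}{d\lambda}\big[(L_\lambda e)^{\mathrm T}C(L_\lambda e)\big]=(L_\lambda e)^{\mathrm T}(WC+CW)(L_\lambda e)\ge0 .$$

Together with Lemma 2, this shows that the posterior density $p$ of $e$ satisfies $p(L_\lambda e)\ge p(e)$ for $0<\lambda\le1$. Because $\omega_k=1$, for every $F\ge0$ we have

$$\mathbf E[F(e_k/\lambda)\,|\,z]=\det L_\lambda\int F(e_k)\,p(L_\lambda e)\,de\ge\lambda^{\alpha}\,\mathbf E[F(e_k)\,|\,z],$$

where

$$\alpha=n\sum_j\omega_j\le n\,\frac{1+\vartheta^2}{1-\vartheta^2}=n\,\frac{\kappa+1}{2\sqrt\kappa}.$$

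Lemma 4 now gives (9). The right side of (9) is at most $4n^2\kappa$, and that of (6) is at most $4n^2N^2$. This proves the upper bound in (10). The lower bound is proved in the Appendix. □

## 7 The Non-Gaussian Case

By Remark 6, the constant 16 holds for every log-concave measurement noise. One might expect a similar statement for the process noise, perhaps with a constant that depends on its law. This fails for every non-Gaussian log-concave law, including the Laplace and Huber laws.

**Theorem 10** *Let $\rho$ be a closed convex function on $\mathbf R$ such that $\exp(-\rho)$ is a non-Gaussian probability density. Consider scalar models in which $x_1$ is Gaussian and $x_k=x_{k-1}+w_k$ for $k\ge2$, with independent increments of density $\exp(-\rho)$. Measurements and constraints are as before, and $\hat x$ is a posterior mode.*

*Then $\mathcal R\le(N+1)^2$ always. There is also a constant $c_\rho>0$ such that, for every $N$, some such model and data have a unique mode and satisfy $\mathcal R\ge c_\rho N^2$ at $k=N$. (The proof is in the Appendix.)*

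This lower bound is for the conditional ratio $\mathcal R$. We make no corresponding claim for $\bar{\mathcal R}$.

## 8 Scalar Example

We prove the sharpness statements of Theorem 5 for $n=1$. The example is a random walk that must stay nonnegative. The limiting $\chi$ laws below are familiar as marginals of the Brownian meander and excursion [7].

Fix $\alpha\in\{1,2,3\}$ and a power of two $M$. Let $N=1+(\alpha-1)M$. Take $k=M+1$ if $\alpha=3$, and let $k$ be either endpoint otherwise. Then $\alpha_k=\alpha$. Consider the null model with $g_j(x)=x$ and $Q_j=1/M$ for $j\ge2$, and with constraints

$$x_j\ge0\quad(j=1,\dots,N),\qquad x_k\le\varepsilon .$$

For a standard Brownian motion $B$, define

$$u_M(y)=\mathbf P[\,y+B(i/M)\ge0\text{ for }i=1,\dots,M\,].$$

We take three limits in order. At each stage, dominated convergence gives convergence of the normalized density and of its first two moments.

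1. Let $Q_1\to\infty$. The factor $\exp[-x_1^2/(2Q_1)]$ increases to one. The density of $x_k$ therefore tends to a multiple of $u_M(y)^{\alpha-1}$ on $[0,\varepsilon]$.
2. Let $M\to\infty$. By continuity of $B$ and the reflection principle, $u_M(y)$ decreases to $2\Phi(y)-1$.
3. Let $\varepsilon\to0$. The quotient $[2\Phi(\varepsilon t)-1]/\varepsilon$ tends to $2\gamma(0)t$ and is bounded by this limit for $t\ge0$. So the density of $x_k/\varepsilon$ tends to $\alpha t^{\alpha-1}$ on $[0,1]$.

This is the equality case of Lemma 4. Thus $\mathcal R$ approaches 4, 9 and 16 for $\alpha=1,2,3$. Lemma 7 gives the same conclusion for $\bar{\mathcal R}$.

For (7), remove the bound $x_k\le\varepsilon$ and add one measurement $z_k=0$ of $x_k$, with variance $\varepsilon^2$. We still have $\hat x=0$, and $P_k\to\varepsilon^2$ as $Q_1\to\infty$. After the same three limits, $x_k/\sqrt{P_k}$ has density proportional to $t^{\alpha-1}\exp(-t^2/2)$ on $t\ge0$. Hence equality in (7) is approached.

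## 9 Vector Examples

We first prove the sharpness statements of Theorem 5 for $n\ge2$. Write $x_k=(r_k,y_k)$ with $r_k\in\mathbf R$ and $y_k\in\mathbf R^{n-1}$. Consider the time invariant null model with $Q_1=I$ and

$$g_k(r,y)=(r,0),\qquad Q_k=\operatorname{diag}(\eta^2,1,\dots,1)\qquad(k\ge2).$$

At each time impose the $n+1$ affine constraints

$$y_k\ge0,\qquad\sum_{i=1}^{n-1}y_{i,k}\le\varepsilon r_k,\qquad r_k\le b .\tag{11}$$

Thus $r_k$ varies slowly and determines how much room is available to $y_k$.

For $r\ge0$, the probability that a standard normal vector $y$ satisfies the first two conditions in (11) is

$$(\varepsilon r)^{n-1}(2\pi)^{-(n-1)/2}\int_\Delta\exp(-\varepsilon^2r^2|u|^2/2)\,du ,\tag{12}$$

where $\Delta=\{u\ge0:\sum_iu_i\le1\}$. We again take three limits in order. Moments converge by dominated convergence, because the weights involved are bounded by polynomials in Gaussian variables.

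1. Let $\varepsilon\to0$. By (12), the law of $(r_1,\dots,r_N)$ tends to the Gaussian random walk law weighted by $\prod_kr_k^{n-1}1_{[0,b]}(r_k)$. Also $y_k\to0$ in mean square, since $|y_k|\le\varepsilon r_k$.
2. Let $\eta\to0$. All the $r_k$ tend to a common variable $r$, whose density is proportional to $r^{(n-1)N}\exp(-r^2/2)$ on $[0,b]$.
3. Let $b\to0$. The density of $r/b$ tends to $\alpha t^{\alpha-1}$ on $[0,1]$, where $\alpha=(n-1)N+1$.

The ratio for $r_k$ therefore approaches $[(n-1)N+2]^2$ at every $k$. So does the ratio of total errors, because the $y_k$ contribute nothing after the first limit. Lemma 7 extends both conclusions to errors averaged over the data.

For (7), omit the constraint $r_k\le b$ and take only the first two limits. Then $P_k\to I$ and $|x_k|^2$ tends in law to $\chi^2_\alpha$. This completes the proof of Theorem 5.

Quadratic growth also occurs with simple bounds and with dynamics that do not depend on $N$. Take the cubic spline dynamics of [4, Section 8] with unit time step. Writing $x_k=(s_k,y_k)$ for the slope and the value, these are

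$$g_k(s,y)=(s,\,y+s),\qquad Q_k=\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}\quad(k\ge2),\qquad Q_1=100I .$$

**Proposition 11** *Let $N>1200$. Consider the null model with these dynamics, the bounds $0\le s_k\le1$ for all $k$, and the bound $y_N\le(N-1)/30$. The ratio for $y_N$ satisfies*

$$\mathcal R\ge\tfrac12\big[(N-1)/150-1\big]^2 .$$

**Proof:** Impose only the slope bounds at first. The form of $Q_k$ gives $y_N=A+\tau\zeta$, where

$$A=\sum_{k=2}^N\frac{s_{k-1}+s_k}2,\qquad\tau^2=100+\frac{N-1}{12},$$

and $\zeta$ is standard normal and independent of the slopes. The density $p$ of $y_N$ is smooth, positive and log-concave. At $b=(N-1)/30$,

$$(\log p)'(b)=\big(\mathbf E[A\,|\,y_N=b]-b\big)/\tau^2 .$$

Condition on $y_N=b$ and on all slopes except $s_k$. The derivative of the log density of $s_k$ on $[0,1]$ is at least $-14$. Indeed, the prior for the slopes contributes at least $-2$, and the term $-(b-A)^2/(2\tau^2)$ contributes at least $-(N-1)/\tau^2\ge-12$.

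By monotone reweighting, the conditional mean of $s_k$ is at least the mean of the density proportional to $\exp(-14s)$ on $[0,1]$. That mean exceeds $1/15$. Hence $\mathbf E[A\,|\,y_N=b]\ge(N-1)/15$. Since $\tau^2\le(N-1)/6$, Lemma 8 applies with $\beta=1/5$. □

By Lemma 7, the same order of growth holds when all states are measured with sufficiently large noise variance, depending on $N$.

## 10 Conclusions

For affine Gaussian models conditioned on convex constraints, we have found exactly how much the constrained smoother can lose to the minimum variance estimate at a single time. For a scalar state the loss is at most a factor of 16 in mean square error, and this remains true under log-concave measurement noise. Both the scalar state and the Gaussian process noise are essential. A second state variable, or any non-Gaussian log-concave law for the increments of a random walk, raises the worst case conditional ratio to order $N^2$. For Gaussian models with vector states, a large loss requires either a large state dimension or an ill conditioned Hessian.

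We have not treated nonlinear dynamics or nonconvex constraints. Proposition 11 uses bounds on the slope, and we do not know whether the spline smoother has a ratio bounded independently of $N$ when only its values are constrained.

## Appendix

**Proof of the lower bound in Theorem 9:** Let $L=\min(N,\lfloor\sqrt{\kappa/5}\rfloor)$ if $\kappa\ge5$, and let $L=1$ otherwise. In both cases $L^2\ge\min(N^2,\kappa)/20$. Define the $L\times L$ matrix $T$ by

$$r^{\mathrm T}Tr=\sum_{j=2}^L(r_j-r_{j-1})^2+L^{-2}\sum_{j=1}^Lr_j^2 .$$

Write $x_j=(r_j,y_j)$ as in Section 9. Before truncation, let $(r_1,\dots,r_L)$ be centered Gaussian with precision $T$. Let all other components be independent centered Gaussians with precision $L^{-2}$. This is a Gauss-Markov chain, so it has the form (1)-(2). Its condition number is 1 if $L=1$, and is at most $4L^2+1\le\kappa$ otherwise.

Impose the first two conditions in (11) for $j\le L$. By (12), as $\varepsilon\to0$ the density of $(r_1,\dots,r_L)$ tends to a multiple of

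$$\exp(-\tfrac12r^{\mathrm T}Tr)\prod_{j=1}^Lr_j^{n-1}\qquad(r>0).$$

Moments converge as well, including after a fixed upper bound is placed on $r_1$. We may therefore work with this limiting density.

Let $m=\mathbf E\,r$. The density vanishes at $r_j=0$, so integration by parts and Jensen's inequality give

$$(Tm)_j=(n-1)\,\mathbf E(1/r_j)\ge(n-1)/m_j .$$

At an index where $m_j$ is smallest, $(Tm)_j\le m_j/L^2$. Hence every $m_j$ is at least $L\sqrt{n-1}$.

For each $j$ we have $r_1^2\le2r_j^2+2L\sum_{i=2}^L(r_i-r_{i-1})^2$. Averaging over $j$ gives $r_1^2\le\tau^2\,r^{\mathrm T}Tr$, where $\tau^2=2L$. Thus $r^{\mathrm T}Tr-r_1^2/\tau^2$ is convex. By Prékopa's theorem, the density of $r_1$ has the form $\exp(-U)$ with $U''\ge1/\tau^2$ on $(0,\infty)$.

This density vanishes at zero, so $U$ has a minimizer $t_*>0$. Another integration by parts gives

$$1=\mathbf E[(r_1-t_*)U'(r_1)]\ge\mathbf E(r_1-t_*)^2/\tau^2 .$$

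Consequently $t_*\ge m_1-\tau$.

Set $\nu=(n-1)L$, so that $m_1/\tau\ge\sqrt{\nu/2}$. Suppose that $\nu\ge64$, and put $b=t_*/2$. Then

$$-U'(b)\ge\frac b{\tau^2},\qquad\frac{b^2}{\tau^2}\ge\frac{(\sqrt{\nu/2}-1)^2}4\ge\frac\nu{32}\ge2 .$$

Add the constraint $r_1\le b$. The model remains a null model, and Lemma 8 gives the limiting ratio at least $(\nu/64)^2/2$. If $\nu<64$, the same bound holds because $\mathcal R\ge1$. Finally, $\nu^2\ge n^2\min(N^2,\kappa)/80$. □

The proof of Theorem 10 uses the exponential tilts of the noise density. Define

$$\Lambda(\theta)=\log\int\exp[\theta w-\rho(w)]\,dw,\qquad\pi_\theta(w)=\exp[\theta w-\rho(w)-\Lambda(\theta)] .$$

An integrable log-concave density has exponentially decaying tails. Hence the set $\Theta$ on which $\Lambda$ is finite is an open interval containing zero. The mean and variance of $\pi_\theta$ are $\Lambda'(\theta)$ and $\Lambda''(\theta)$.

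We need two published facts.

- The maximum of a log-concave density on $\mathbf R$, multiplied by its standard deviation, lies in $[1/8,1]$; see [11, Section 5].
- If $w$ has density $\exp(-U)$ on $\mathbf R$, with $U$ smooth and $U''>0$, then $\mathbf{Var}(w)\le\mathbf E[1/U''(w)]$; see [5, Theorem 4.1].

The last part of the next proof adapts the Lyapunov function argument for recurrence in [10].

**Lemma 12** *If $\exp(-\rho)$ is not Gaussian, then for some $\theta\in\Theta$ the density $\pi_\theta$ has a unique mode, and this mode differs from its mean.*

**Proof:** Suppose that there is no such $\theta$. The set of modes of $\pi_\theta$ is $\partial\rho^*(\theta)$, where $\rho^*$ is the convex conjugate. It is a single point for all but countably many $\theta\in\Theta$. Thus $(\rho^*)'=\Lambda'$ almost everywhere, and $\rho^*-\Lambda$ is constant on $\Theta$.

This means that $\max\pi_\theta=\exp[\rho^*(\theta)-\Lambda(\theta)]$ does not depend on $\theta$. By the first fact, $\Lambda''$ lies between two positive constants. If $\Theta$ had a finite endpoint, $\Lambda$ would be bounded near it, and Fatou's lemma would place that endpoint in the open set $\Theta$. So $\Theta=\mathbf R$.

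It follows that $\Lambda'$ is a diffeomorphism of $\mathbf R$ and that $\rho=\rho^{**}$ is smooth on $\mathbf R$. Write $\mathbf E_m$ for expectation under the tilt with mean $m$. This tilt has mode $m$ and variance $V(m)=1/\rho''(m)$. The function $V$ is continuous and lies between two positive constants. By the second fact,

$$V(m)\le\mathbf E_mV(w)\qquad(m\in\mathbf R).\tag{13}$$

We show that this forces $V$ to be constant. The tilts have a common maximum and $\rho''$ is bounded away from zero. They therefore have a common Gaussian envelope about their modes, and $\mathbf E_m|w-m|^3$ is bounded in $m$. For some absolute constant $c_1$,

$$|1+t|^{1/2}\le1+t/2-t^2/8+c_1|t|^3\qquad(t\in\mathbf R).$$

Take $t=(w-m)/m$ and apply $\mathbf E_m$. Since $V$ is bounded away from zero, there is an $m_0$ such that

$$\mathbf E_m|w|^{1/2}<|m|^{1/2}\qquad(|m|>m_0).\tag{14}$$

For $\varepsilon>0$, the function $V(m)-\varepsilon|m|^{1/2}$ attains its maximum. By (13) and (14), it cannot do so at a point with $|m|>m_0$. Letting $\varepsilon\to0$ shows that $V$ attains its supremum over $\mathbf R$ at a point of $[-m_0,m_0]$. The tilt at that point has a positive density, so (13) forces $V$ to be constant. Then $\rho$ is quadratic, contrary to the hypothesis. □

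**Proof of Theorem 10:** The posterior is log-concave, so the density of $x-\hat x$ lies in $\mathcal H_0$ on $\mathbf R^N$. Lemma 4 gives $\mathcal R\le(N+1)^2$.

For the lower bound, choose $\theta$ as in Lemma 12. Let $\pi_\theta$ have mode $m$ and mean $m+\delta$. After reflecting the state if necessary, $\delta>0$. Let $x_1\sim\mathbf N(-\theta,1)$. Use a single measurement of $x_N$, with variance $\sigma^2$ and value $z_N=(N-1)m+\theta\sigma^2$. Put

$$Y=x_N-(N-1)m,\qquad b=(N-1)\delta/2,$$

and impose the single constraint $Y\le b$. Since $x_N-x_1=\sum_{k\ge2}w_k$, the posterior is proportional to

$$\gamma(x_1)\,\prod_{k=2}^N\pi_\theta(w_k)\;\exp[-Y^2/(2\sigma^2)]\;1_{\{Y\le b\}} .$$

Its unique mode is $\hat x_k=(k-1)m$, so $Y$ is the error at time $N$. Let $\sigma\to\infty$. By dominated convergence, the first two moments of $Y$ tend to those of

$$Y_0=\zeta+\sum_{k=2}^N(w_k-m)$$

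conditioned on $Y_0\le b$. Here $\zeta$ is standard normal, each $w_k$ has density $\pi_\theta$, and all are independent.

The density $p$ of $Y_0$ is smooth, positive and log-concave. The variable $w_k-m-\delta/2$ has positive mean and a finite moment generating function near zero. So there are $s>0$ and $c_2>0$ with

$$\mathbf E\exp[-s(w_k-m-\delta/2)]=\exp(-c_2).$$

Using $\gamma(u)\le\exp(s^2/2+su)$, we obtain

$$p(b)=\mathbf E\,\gamma\Big(b-\sum_{k=2}^N(w_k-m)\Big)\le\exp[s^2/2-c_2(N-1)] .$$

On the other hand, $\mathbf E\,Y_0=2b$, and the law of large numbers gives $\mathbf P(b<Y_0<3b)\ge1/2$ for large $N$. Hence $p(t)\ge1/(4b)$ at some $t\in(b,3b)$. By concavity of $\log p$, for all large $N$,

$$(\log p)'(b)\ge\frac{\log p(t)-\log p(b)}{t-b}\ge\frac{c_2(N-1)-s^2/2-\log(4b)}{2b}\ge\frac{c_2}{2\delta}.$$

Lemma 8 shows that the limiting ratio is at least $\frac12[c_2(N-1)/4-1]^2$ for all large $N$. A sufficiently large finite $\sigma$ gives at least half of this. The finitely many remaining values of $N$ are covered by $\mathcal R\ge1$, after decreasing $c_\rho$. □
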